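# The Price of an Unknown Horizon under Maximal Objectives in the Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the max objective in a $K$-armed bandit, only the largest of the arms' total rewards counts. When the horizon $T$ is known, the minimax regret is of order $T^{2/3}$. We show that when $T$ is unknown it is nearly linear, and we determine it exactly: it is
$$\Big(1-\frac1K\Big)\log 2\cdot\frac{T}{\log T\,\log\log T\,\log\log\log T\cdots},$$
where the product runs over all iterated logarithms exceeding one. For the average of the top $m\ge2$ totals and sufficiently many arms, it is $\Theta(T^{\alpha}/\log T)$, where $\alpha^m=(2-2\alpha)^{m-1}$. For $m=2$ this gives the exponent $\sqrt3-1$. It follows from our bounds that the sum is the only symmetric norm of the totals for which not knowing the horizon costs less than a polynomial factor. For the max objective we also characterize, up to universal constants, every regret guarantee that can hold simultaneously at all horizons. Finally, for piecewise linear objectives, we give a geometric criterion that decides whether an exponent below one is attainable.

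## 1. Introduction

In the stochastic multi-armed bandit problem, a decision-maker repeatedly pulls one of $K$ arms whose reward distributions are unknown. The classical goal is to maximize the sum of all rewards. Ozbay and Kamble (2020) proposed to total the rewards arm by arm and to count only the largest total, or the $m$ largest. Their motivation is a platform that spends onboarding jobs on new workers but needs only a few of them to become established. For the max objective they showed that the minimax regret over $T$ pulls is of order $K^{1/3}T^{2/3}$, up to a factor $\sqrt{\log K}$. They asked how the regret changes as $m$ moves the objective from the max to the sum, and they suggested further objectives, such as the $m$-th largest total.

Their policy is given $T$, whereas a platform may not know when its workers will be needed. The assumption looks harmless. The full-information policy always pulls the best arm, whatever $T$ is, and under the sum objective the doubling trick removes the assumption at the cost of a constant factor. We show that under maximal objectives the cost is polynomial in $T$, and we determine it.

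Write $L(T)=\log T\,\log\log T\cdots$ for the product of the iterated logarithms of $T$ that exceed one. For $d\ge2$, let $\alpha_d\in(2/3,1)$ solve $\alpha^d=(2-2\alpha)^{d-1}$.

| Objective | Minimax regret with unknown horizon |
|---|---|
| Max | $(1-1/K)\log2\cdot T/L(T)$ |
| $L^p$ norm, $1<p<\infty$ | an explicit constant times $T/L(T)$ |
| $m$-th largest total, $m<K$ | $\Theta(T/L(T))$ |
| Top-$m$ average, $m\ge2$, $K\ge\binom m2+2$ | $\Theta(T^{\alpha_m}/\log T)$ |
| Top-$m$ average, $m\ge2$, $K=m+1$ | $\widetilde\Theta(T^{\alpha_d})$ with $d=2^{m-1}$ |

Each upper bound is attained by one policy at all large $T$. Each lower bound holds for every policy at infinitely many $T$. This is the appropriate form, since a policy can be tuned to any sufficiently sparse sequence of horizons.

**The max objective.** However long a policy has run, the arm it favors may be slightly worse than another, so it must remain willing to switch. A switch at time $t$ strands the reward built up so far and costs order $t$. The only defense is to switch at a random time, so that at any given horizon a recent switch is unlikely. The rate $T/L(T)$ measures how thinly this time can be spread.

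**The case of $m>1$.** An abandoned arm now continues to count until it is pushed out of the top $m$. Suppose we aim for regret $t^\alpha$. A choice made at time $s$ rests on about $s^\alpha$ samples. Its error $s^{-\alpha/2}$ is affordable until time $s^\rho$, where $\rho=\alpha/(2-2\alpha)$. An arm abandoned at time $s$ can be written off only at time $s^{1/\alpha}$, and until then it occupies one of $m-1$ spare places. This suggests the condition $\rho^{m-1}\ge1/\alpha$, whose threshold is $\alpha_m$. The main difficulty in the lower bound is that a randomized policy makes the relevant events rare. We prove a change-of-measure inequality that loses only a constant factor on such events.

**Organization.** Section 2 gives the model and treats the max objective and the $L^p$ norms. Section 3 treats $m>1$, and Section 4 treats piecewise linear objectives. Section 5 lists what remains open. All proofs are in the Appendix.

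### 1.1 Related literature

**Global objectives.** The closest work is Ozbay and Kamble (2020), whose model we use. Their known-horizon upper bound applies to every symmetric norm considered here. Agrawal and Devanur (2014) and Berthet and Perchet (2017) obtain $\widetilde O(\sqrt T)$ regret for concave objectives, for which a mixture of good allocations is again good. Chen and Lu (2026) study a different cost of near-ties, the variability of pull counts under the sum objective.

**Unknown horizons.** Under the sum objective, regret $O(\sqrt{KT})$ is attainable without knowing $T$ (Degenne and Perchet, 2016; see Besson and Kaufmann, 2018, on doubling tricks). Knowledge of $T$ can affect constants (Luo and Schapire, 2014) and tail probabilities (Salomon and Audibert, 2011). It is essential when the full-information optimum itself depends on $T$, as with budgets (Balseiro et al., 2023) or rising rewards (Amichay and Mansour, 2025). Our setting has no constraints, stationary rewards, and a benchmark policy that is the same for all $T$.

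**Switching and batching.** Simchi-Levi and Xu (2019) show that a fixed switching budget rules out sublinear regret when $T$ is unknown. Rouyer et al. (2021) give upper bounds when the cost of a switch grows polynomially in its index. Here the cost arises from the objective and is proportional to elapsed time. Our recursion for $m>1$ is similar in spirit to the minimax grid of Perchet et al. (2016).

**Techniques.** We select arms using MOSS (Audibert and Bubeck, 2009) and the conversion to simple regret of Bubeck et al. (2011). Randomly shifting a grid is standard in online search (Kao et al., 1996). Products of iterated logarithms are familiar from universal codes and unbounded search (Elias, 1975; Bentley and Yao, 1976).

## 2. Model and the max objective

There are $K\ge2$ arms. An instance $\nu$ gives arm $i$ i.i.d. rewards in $[0,1]$ with mean $\mu_i$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. A policy $\pi$ pulls one arm per period, based on the history and possibly at random. It runs forever and is not told when it will be evaluated.

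Let $N_i(t)$ and $S_i(t)$ be the number of pulls and the total reward of arm $i$ up to time $t$, and let $N_J=\sum_{i\in J}N_i$. For an objective $f:\mathbb R_+^K\to\mathbb R_+$, define
$$\mathrm{Reg}_T(\pi,\nu)=\sup_{\pi'}\mathrm E^{\pi'}_\nu f(S(T))-\mathrm E^\pi_\nu f(S(T)),\qquad \mathrm{Reg}_T(\pi)=\sup_\nu \mathrm{Reg}_T(\pi,\nu).$$
Logarithms are natural. Unspecified constants may depend on $K$ and $f$, but not on $\nu$ or $T$.

Until Section 4, $f$ is a *symmetric norm*: it is convex, positively homogeneous, nondecreasing and permutation invariant, with $f(e_i)=1$. Examples are the max, the $L^p$ norms, and the top-$m$ sum, which is $m$ times the top-$m$ average. The *waste* of $f$ is $g(x)=\sum_ix_i-f(x)$. We write $W_m$ for the waste of the top-$m$ sum. The *order* of $f$ is the largest $m$ with $f(e_1+\dots+e_m)=m$.

**Proposition 1.** *The waste $g$ is nonnegative, concave, nondecreasing and 1-Lipschitz in $\ell_1$, and*
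$$\mathrm{Reg}_T(\pi,\nu)=\sum_i\Delta_i\,\mathrm EN_i(T)+\mathrm E\,g(S(T)).\tag{1}$$
*If $f$ has order $K$, it is the sum. If it has order $m<K$, then $cW_m\le g\le W_m$ for some $c>0$.*

Thus, up to constants, every symmetric norm behaves like a top-$m$ sum. The max and the $L^p$ norms with $p>1$ have order one.

Define $L(x)=1$ for $0<x\le e$ and $L(x)=\log x\cdot L(\log x)$ for $x>e$. Let
$$\Lambda(x)=\int_1^x\frac{du}{uL(u)},\qquad \phi(y)=g(y,1-y,0,\dots,0),\qquad c_f=\int_0^1\frac{\phi(y)}y\,dy .$$
The constant $c_f$ is positive exactly when $f$ has order one. For the max objective, $\phi(y)=\min(y,1-y)$ and $c_f=\log2$.

### 2.1 Lower bounds

**Theorem 1.** *For every symmetric norm and every policy,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\pi)}{T/L(T)}\ \ge\ \Big(1-\frac1K\Big)c_f .$$

The proof is in Section B.2. Informally, at time $s$ the policy cannot detect an advantage of $1/s$, so it favors a wrong arm with probability $1-1/K$. It must correct this by time $e^{s^2}$. Whenever and however it does so, the correction adds at least about $c_f$ to $\sum_t g(N(t))/t^2$. The sum of $1/(tL(t))$ over the same window tends to one.

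Our second bound is nonasymptotic and also covers partial knowledge of the horizon. A *target* is a positive nondecreasing function $R$ on the integers $1\le t\le T_1$, where $T_1\le\infty$. Put
$$Q(s,t)=\frac{R(t)}t+\sum_{u=s}^{t-1}\frac{R(u)}{u(u+1)},\qquad \kappa(R)=\inf_{s\le t}\max\Big\{Q(s,t),\Big(\frac{R(s)R(t)^2}{Kt^2}\Big)^{1/3}\Big\}.$$
Note that $\kappa(\lambda R)=\lambda\kappa(R)$.

**Theorem 2.** *Under the max objective, for every $K$, target $R$ and policy $\pi$,*
$$\sup_t\frac{\mathrm{Reg}_t(\pi)}{R(t)}\ge\frac1{1300\,\kappa(R)} .$$

The proof is in Section B.3. For each window $[s,t]$, the two terms in $\kappa$ describe two options. Either the target pays for a switch inside the window, or it pays for enough exploration by time $s$ to make a choice that is still acceptable at time $t$.

### 2.2 Explore-then-Recommit (ETR)

Both bounds are attained by repeating explore-then-commit at random times.

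> **Algorithm 1: Explore-then-Recommit (ETR)**
>
> **Input:** review times $s_0<s_1<\cdots$, drawn before play, and a selection rule for each review.
>
> Play arbitrarily until $s_0$. During the periods in $(s_j,s_{j+1}]$:
> - **Explore phase:** run the selection rule on fresh samples to obtain an arm $I_j$.
> - **Commit phase:** pull $I_j$.
>
> A new review interrupts an unfinished Explore phase.

We use two selection rules.

- *Uniform$(n)$* pulls each arm $n$ times and replaces each reward $X$ by a Bernoulli$(X)$ draw. It selects the arm with the most successes, breaking ties uniformly. It has $\mathrm E\Delta_I=O(n^{-1/2})$.
- *MOSS$(n)$* runs MOSS for $n$ periods and selects the arm pulled in a uniformly random one of them.

The sum regret of MOSS is at most $39\sqrt{Kn}+\sum_i\Delta_i$ (Lattimore and Szepesvári, 2020, Theorem 9.1). Hence MOSS$(n)$ satisfies the following bound, which is trivial for $n<K$:
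$$\mathrm E\Delta_I\le40\sqrt{K/n}.\tag{2}$$

Throughout, $U$ is uniform on $[0,1)$.

**Theorem 3 (ETR performance).**

*(a) Let $\Phi=\Lambda+\sqrt\Lambda$ and $s_j=\Phi^{-1}(j+U)$, and use Uniform$(\lceil\sqrt{s_j}\rceil)$ at review $j$. Then, for every symmetric norm,*
$$\mathrm{Reg}_T(\mathrm{ETR})\le\Big(\Big(1-\frac1K\Big)c_f+o(1)\Big)\frac T{L(T)} .$$

*(b) For every $K$ and every target with $\kappa(R)>0$, a version of ETR has $\mathrm{Reg}_t\le46R(t)/\kappa(R)$ for all $t$ under the max objective.*

The proof is in Section C.1. The policy in (a) does not depend on $f$, so it attains the optimal constant for the max and for all $L^p$ norms with $p>1$ at once. The $o(1)$ term decays very slowly. For finite horizons, Theorems 2 and 3(b) give the following.

**Corollary 1.** *Under the max objective, with universal constants:*

*(a) Some policy has $\mathrm{Reg}_T\le C\,T/L(T/K)$ for all $T\ge1$.*

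*(b) For $K\le T_0\le T_1<\infty$,*
$$\inf_\pi\max_{T_0\le T\le T_1}\frac{\mathrm{Reg}_T(\pi)}{K^{1/3}T^{2/3}}=\Theta\Big(\min\big\{(T_1/T_0)^{2/9},\,(T_1/K)^{2/15}\big\}\Big).$$

For long horizons, the known-horizon rate therefore survives only if $T$ is known to within a constant factor.

## 3. The case of $m>1$

In this section $f$ has order $m$, where $2\le m<K$. For $d\ge2$ let $\rho_d=\alpha_d/(2-2\alpha_d)>1$. The pair $(\alpha,\rho)=(\alpha_d,\rho_d)$ satisfies
$$\rho(1-\alpha)=\alpha/2,\qquad\alpha\rho^{d-1}=1.\tag{3}$$
The exponents $\alpha_2=\sqrt3-1\approx0.732$, $\alpha_3\approx0.704$, $\alpha_4\approx0.693,\dots$ decrease to $2/3$. We also write $h_j=2^{j-1}-1$, so that $h_1=0$ and $h_{j+1}=2h_j+1$.

### 3.1 Lower bound

**Theorem 4.** *There is $c>0$ such that every policy satisfies the following.*

*(a) If $K\ge\binom m2+2$, then $\mathrm{Reg}_T(\pi)\ge c\,T^{\alpha_m}/\log T$ for infinitely many $T$.*

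*(b) For every $K>m$, with $d=2^{m-1}$, $\mathrm{Reg}_T(\pi)\ge c\,T^{\alpha_d}/\log^{3/2}T$ for infinitely many $T$.*

The proof is in Section B.4. We build an instance whose gaps lie on a hierarchy of scales. At each scale we slightly improve a set of arms that the policy has neglected, which forces it to invest in one more arm. Eventually it has invested in $m+1$ arms before the first investment has become negligible.

### 3.2 Matching policies

With many arms, ETR on a doubly exponential schedule is optimal. With few arms one can do better, by using spare places in the top $m$ to compare candidates before choosing among them.

Let $K=m+1$, $d=2^{m-1}$ and $\rho=\rho_d$. Put $n_p=\lceil\exp(\rho^p)\rceil$ and $\delta_p=\sqrt{(\log n_{p+2d})/n_p}$. Fix $v_0$ with $\delta_{p+1}\le\delta_p/2$ for $p\ge v_0$. Let $\hat\mu_{i,p}$ be the average of the first $n_p$ rewards of arm $i$. *Taking an arm to level $p$* means pulling it until it has at least $n_p$ pulls. The variable $\ell_i$ is the highest level requested for arm $i$ since the last reset.

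> **Algorithm 2: Knockout**
>
> For rounds $v=v_0,v_0+1,\dots$:
> 1. Take every arm to level $v$. Call $i$ *refuted* in this round if $\hat\mu_{i,v}<\max_k\hat\mu_{k,v}-16\delta_v$.
> 2. If $v=v_0$, or $|\hat\mu_{i,v}-\hat\mu_{i,v-1}|>2\delta_{v-1}$ for some $i$, *reset*: set $J=[K]$ and all $\ell_i=v$, and let the leader be an arm maximizing $\hat\mu_{i,v}$.
> 3. If the leader is refuted:
>    - *Discard* from $J$ every refuted arm and every arm that began the round with $\ell_i\ge v$.
>    - Hold a *contest* among the arms of $J$. For $l=1,\dots,|J|-1$, take the remaining contestants to level $v+h_l$ and knock out the one with the lowest $\hat\mu_{i,v+h_l}$. Knocked-out arms stay in $J$.
>    - The last contestant becomes the leader. If $J$ is empty, choose any leader.
> 4. Take the leader to level $v+d$.

**Theorem 5.**

*(a) Let $(\alpha,\rho)=(\alpha_m,\rho_m)$ and $x_j=\exp(\rho^{j+U})$. ETR with $s_j=Kx_j$ and MOSS$(\lceil Kx_j^\alpha\rceil)$ satisfies, for all $K$ and $T$,*
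$$\mathrm{Reg}_T\le C_m\frac{K^{1-\alpha}\,T^{\alpha}}{\log(e+T/K)},$$
*where $C_m$ depends only on $m$.*

*(b) If $K=m+1$, Knockout has $\mathrm{Reg}_T=O(T^{\alpha_d}\sqrt{\log T})$ with $d=2^{m-1}$.*

The proofs are in Sections C.3 and C.4. The minimax exponent thus depends on the number of arms. For the top-three average it is $\alpha_4$ with four arms and $\alpha_3$ with five or more.

## 4. Piecewise linear objectives

We now drop convexity and symmetry. Let $f(x)=\max_j\min_l\langle w_{jl},x\rangle$ for finitely many vectors $w_{jl}\ge0$, with $f\not\equiv0$. Let $A=\{x\ge0:f(x)\ge1\}$ and $P=\operatorname{conv}A$. Then $P$ is a polyhedron with recession cone $\mathbb R_+^K$, and its vertices lie in $A$.

**Theorem 6.**

*(a) If every bounded edge of $P$ lies in $A$, some policy has $\mathrm{Reg}_T=O(T^{1-\epsilon})$ for some $\epsilon>0$.*

*(b) Otherwise, $\inf_\pi\limsup_T\mathrm{Reg}_T(\pi)L(T)/T$ is positive and finite.*

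The proof is in Sections B.5 and C.5. The vertices of $P$ are the portfolios worth aiming for. An edge inside $A$ lets the policy move between two of them without stranding any reward, so in case (a) it can slowly run the simplex method.

For the $m$-th largest total, the vertices are the indicator vectors of $m$-sets. The midpoint of every bounded edge has value $1/2$, so case (b) applies whenever $m<K$.

## 5. Discussion and Conclusion

With a known horizon, every symmetric norm has regret $O(T^{2/3})$. Without one, Proposition 1 and Theorems 1 and 4(b) show that every symmetric norm other than the sum has an exponent strictly above $2/3$. No doubling trick can exist for these objectives. The form of the objective also matters much more than it does with a known horizon. With at least three workers, valuing the average of the best two gives regret $T^{\sqrt3-1}/\log T$, while valuing only the best, or only the second best, gives nearly linear regret.

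**Future directions.**

1. For $m+1<K<\binom m2+2$, which requires $m\ge4$, we show only that the exponent lies between $\alpha_{2^{m-1}}$ and $\alpha_m$.
2. We have not determined the logarithmic factor for $K=m+1\ge4$, or the optimal dependence on $K$ for $m\ge2$.
3. We have not treated the variant of Ozbay and Kamble (2020) in which $m$ distinct arms are pulled in each period.

---

## Appendix A. Regret benchmarks and preliminaries

### A.1 Proof of Proposition 1

Convexity and homogeneity give $f(x)\le\sum_ix_i$, so $g\ge0$. Since $g$ is concave and homogeneous, it is superadditive, and hence nondecreasing. Both $f$ and $g$ are nondecreasing and they add up to $\sum_ix_i$, so both are 1-Lipschitz.

Every policy has $\mathrm Ef(S(T))\le\sum_i\mu_i\mathrm EN_i(T)\le\mu^*T$, with equality if it always pulls a best arm. This gives (1).

If $f$ has order $m$, then by monotonicity $g$ vanishes on all vectors with at most $m$ nonzero coordinates. So $f$ is at least the top-$m$ sum, that is, $g\le W_m$. If $m<K$, the $(m+1)$-st largest coordinate of $x$ is at least $W_m(x)/K$. Hence $g(x)\ge g(e_1+\dots+e_{m+1})W_m(x)/K$. ∎

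### A.2 Properties of $L$ and $\Lambda$

Let $\lambda(x)=xL'(x)/L(x)$, using right derivatives. It vanishes for $x<e$ and satisfies $\lambda(x)=(1+\lambda(\log x))/\log x$ for $x\ge e$. By induction, $0\le\lambda\le1$. So $L(x)$ and $x/L(x)$ are nondecreasing, and for $x\ge e$,
$$\lambda(x)\le2/\log x,\qquad\log x\le L(x)\le\log^2x.\tag{4}$$
The substitution $u=e^w$ and the bound $L(x)\ge\log x\log\log x$ give, respectively,
$$\Lambda(e^x)=\Lambda(x)+1\quad(x\ge1),\qquad\Lambda(x^a)-\Lambda(x)\le\frac a{\log\log x}\quad(a\ge1,\ x\ge e^e).\tag{5}$$

## Appendix B. Proofs of lower bounds

### B.1 Instances and a change of measure

Fix a policy and write $\mathrm{Reg}_t=\mathrm{Reg}_t(\pi)$. Fix $b\in[1/2,1)$; we take $b=1/2$ except in Section B.2. In the instance $\theta\in\mathbb R^K$, arm $i$ pays $1$ with probability $1/(1+e^{-\theta_i})$ and pays $b$ otherwise. *Raising* a set $J$ by $\delta$ means replacing $\theta$ by $\theta+\delta\mathbf 1_J$.

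Since $S(t)\ge bN(t)$, (1) gives, for every $\theta$,
$$\mathrm E_\theta\,g(N(t))\le\mathrm{Reg}_t/b.\tag{6}$$
The logistic function has slope at least $1/6$ on $[0,1]$. So if $\theta\in[0,1]^K$ and all coordinates outside $J$ are at least $\delta$ below the largest coordinate, then
$$\mathrm E_\theta[t-N_J(t)]\le\frac{6\,\mathrm{Reg}_t}{(1-b)\delta}.\tag{7}$$

The next lemma resembles the classical Hellinger bound on the change in the square root of a probability. The difference is that it counts only the pulls made on the event in question.

**Lemma 1.** *Let $\mathcal E$ be determined by the history up to time $t$, and let $p(x)=\mathrm P_{\theta+x\mathbf 1_J}(\mathcal E)$. Suppose that $\mathrm E_{\theta+x\mathbf 1_J}[N_J(t)\mathbf 1_{\mathcal E}]\le B$ for all $x\in\mathbb R$. Then $|\sqrt{p(x)}-\sqrt{p(0)}|\le5\sqrt B\,|x|$.*

*Proof.* For $k\ge0$, let $p_k(x)$ be the probability of $\mathcal E\cap\{2^{k-1}<N_J(t)\le2^k\}$. The part of $\mathcal E$ with $N_J(t)=0$ has probability independent of $x$, so $p'=\sum_kp_k'$. Each $p_k$ is identically zero or everywhere positive, and we keep only the latter. By Markov's inequality, $p_k(x)\le M_k:=B/2^{k-1}$ for all $x$.

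The log-probability of a history with at most $2^k$ pulls in $J$ has second derivative in $x$ at least $-2^k/4$. Sums of log-convex functions are log-convex, so $\log p_k(x)+2^kx^2/8$ is convex. With $\beta=p_k'(x)/p_k(x)$, it follows that for every $y$,
$$\log M_k\ge\log p_k(x+y)\ge\log p_k(x)+\beta y-2^ky^2/8 .$$
Take $y=4\beta/2^k$ and use $\log z\le\sqrt z$. This gives $\beta^2\le(B/M_k)\sqrt{M_k/p_k}$, that is, $|p_k'|\le\sqrt B\,p_k^{3/4}M_k^{-1/4}$. Since $p_k\le\min(p,M_k)$,
$$|p'|\le\sqrt{Bp}\Big[\sum_{M_k\ge p}\Big(\frac p{M_k}\Big)^{1/4}+\sum_{M_k<p}\Big(\frac{M_k}p\Big)^{1/2}\Big]\le\sqrt{Bp}\Big[\frac1{1-2^{-1/4}}+\frac1{1-2^{-1/2}}\Big]\le10\sqrt{Bp}.$$
Integrating proves the claim. ∎

### B.2 Proof of Theorem 1

We may assume that $c_f>0$ and that $\mathrm{Reg}_u\le\eta u/L(u)$ for all large $u$. We show that $\eta\ge b(1-1/K)c_f$, and then let $b\to1$.

**The cost of a switch.** The function $\phi$ is concave and symmetric about $1/2$, with $0\le\phi(y)\le\min(y,1-y)$. So $\phi(y)/(1-y)$ is nondecreasing and at most one. Let
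$$\psi(y)=\int_y^1\frac{\phi(z)}{1-z}\,dz .$$
Then $\psi$ is nonincreasing and 1-Lipschitz, with $\psi(0)=c_f$ and $\psi(1)=0$.

Fix an arm $i$ and let $y_u=N_i(u)/u$. If $i$ is pulled at time $u$, then $y_u-y_{u-1}=(1-y_u)/(u-1)$. Otherwise $y_u\le y_{u-1}$. In both cases, $\psi(y_{u-1})-\psi(y_u)\le\phi(y_u)/(u-1)$.

The vector $N(u)/u$ is a convex combination of the vectors $y_ue_i+(1-y_u)e_k$ with $k\ne i$. By concavity, $g(N(u))\ge u\phi(y_u)$. Therefore, on every sample path,
$$\psi(y_s)-\psi(y_t)\le\sum_{u=s+1}^t\frac{g(N(u))}{u(u-1)}.\tag{8}$$

**Forcing a switch.** Let $s\to\infty$ and $t=\lceil e^{s^2}\rceil$. Since $f$ has order one, (6) and Proposition 1 give $\mathrm E_0W_1(N(s))=o(s)$. Considering the $K-1$ least pulled arms shows that
$$\sum_i\psi(N_i(s)/s)\ge(K-1)c_f-W_1(N(s))/s .$$
So some arm $i$ has $\mathrm E_0\psi(y_s)\ge(1-1/K)c_f-o(1)$.

Let $\theta=e_i/s$. By Lemma 1 with $B=s$, the laws of the first $s$ periods under $0$ and $\theta$ differ by $o(1)$ in total variation. The same lower bound therefore holds for $\mathrm E_\theta\psi(y_s)$. By (7), $\mathrm E_\theta\psi(y_t)\le\mathrm E_\theta(1-y_t)=O(s/L(t))=o(1)$.

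Taking expectations in (8) and using (6),
$$\Big(1-\frac1K\Big)c_f-o(1)\le\frac\eta b\sum_{u=s+1}^t\frac1{(u-1)L(u)}\le\frac\eta b(1+o(1))\big(\Lambda(t)-\Lambda(s)\big).$$
By (5), $\Lambda(t)-\Lambda(s)\to1$. ∎

### B.3 Proof of Theorem 2

By homogeneity, it suffices to assume $\mathrm{Reg}_u\le R(u)$ for all $u$ and prove $\kappa(R)\ge1/1300$. Fix $s\le t$ and write $W(u)=W_1(N(u))$. Define
$$\mathcal E_i=\{N_i(s)\le s/2,\ \ N_i(s)\le2W(s)/(K-1)\}.$$
On every path, $\mathcal E_i$ holds for at least half of the $K-1$ least pulled arms. So $\mathrm P_0(\mathcal E_i)\ge1/4$ for some $i$. By (6), Lemma 1 applies to $\mathcal E_i$ and $J=\{i\}$ with $B=8R(s)/K$. Raise $i$ by $\delta=\min\{1,\sqrt{K/R(s)}/60\}$. In the new instance, $\mathrm P(\mathcal E_i)\ge1/16$.

Suppose first that $\mathrm P(N_i(t)\le t/2)>1/32$. Then (7) gives $R(t)/t\ge\delta/768$. If $\delta=1$, then $Q(s,t)\ge1/768$. Otherwise, $R(s)R(t)^2/(Kt^2)\ge46080^{-2}\ge1300^{-3}$.

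In the remaining case, with probability at least $1/32$ we have $N_i(s)\le s/2$ and $N_i(t)>t/2$. Since $2N_i(u)-u$ moves in unit steps, $N_i(\tau)=\tau/2$ for some $\tau\in[s,t]$. Then $W(u)\ge\tau/2$ for all $u\ge\tau$, and so
$$\frac{W(t)}t+\sum_{u=s}^{t-1}\frac{W(u)}{u(u+1)}\ge\frac12 .$$
Taking expectations and using (6) gives $Q(s,t)\ge1/128$. ∎

### B.4 Proof of Theorem 4

By Proposition 1 we may take $f$ to be the top-$m$ sum. In (b) we may also take $K=m+1$. Indeed, a policy for more arms can be run as if the extra arms paid zero, spending their periods on a real arm and ignoring the outcome. This does not increase its regret.

Let $(d,\gamma)=(m,1)$ in (a) and $(d,\gamma)=(2^{m-1},3/2)$ in (b). Let $(\alpha,\rho)=(\alpha_d,\rho_d)$. Suppose that $\mathrm{Reg}_t\le\eta t^\alpha/\log^\gamma t$ for all large $t$, with $\eta\le1$. The constants below depend only on $K$ and $m$, and the argument has at most $m$ steps. We can therefore choose $\eta$ small after all of them and obtain a contradiction.

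**The first switch.** Let $r$ be large. Some arm $a$ has $\mathrm P_0(N_a(r)\ge r/K)\ge1/K$. Raise $J_0=[K]\setminus\{a\}$ by $1/(10\sqrt{Kr})$. By Lemma 1 with $B=r$, this event still has probability at least $1/(4K)$. At $r'=\lceil r^{1/(1-\alpha)}\rceil$, (7) gives $\mathrm P(N_a(r')\ge r'/K)=O(r^{-1/2})$.

So with probability at least $1/(5K)$ there is a first $\tau\in(r,r']$ with $N_a(\tau-1)\ge(\tau-1)/K$ and $N_a(\tau)<\tau/K$. At that time another arm has more than $\tau/K$ pulls. The range of $\tau$ is covered by $O(\log r)$ dyadic intervals $(s/2,s]$. Hence, for some $s>r$, with probability at least $c/\log s$, both $a$ and an arm of $J_0$ have at least $s/(2K)$ pulls at time $s$.

Put $q=1/\log s$, and for $0\le u\le d-1$ put
$$t_u=\lceil s^{\rho^u}\rceil,\qquad n_u=s^{\alpha\rho^u}/(4K).$$
By (3), $n_{d-1}=s/(4K)$, and
$$\mathrm{Reg}_{t_u}\le C\eta q^\gamma n_u,\qquad\mathrm{Reg}_{t_v}/t_v\le\eta q^\gamma n_{v-1}^{-1/2}\quad(v\ge1).\tag{9}$$

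Call an arm *big* if it has more than $n_{d-1}$ pulls. Call an event *substantial* if its probability is at least $cq$, where the constant $c>0$ may shrink from step to step. *Overflow at $u$* is the event that $m+1$ arms have more than $n_u$ pulls at time $t_u$. By (6) and (9), overflow has probability at most $C\eta q$ in every instance. Removing it from a substantial event thus leaves a substantial event.

**Promotion step.** Let $u<v\le d-1$, and let $J$ be a nonempty set of optimal arms of $\theta$. Let $\mathcal E$ be determined by time $t_u$, with $\mathrm P_\theta(\mathcal E)\ge cq$. Suppose that
$$\mathrm E_{\theta'}[N_J(t_u)\mathbf 1_{\mathcal E}]\le Cq^{3-2\gamma}n_{v-1}\quad\text{for all }\theta'.\tag{10}$$
We claim that, after raising $J$ suitably, the event that $\mathcal E$ occurs and some arm of $J$ is big at time $t_v$ is substantial.

Raise $J$ by $\delta=c'q^{\gamma-1}n_{v-1}^{-1/2}$. For small $c'$, Lemma 1 gives $\mathrm P(\mathcal E)\ge cq/4$. All our raises tend to zero as $r\to\infty$, so the instance stays in $[0,1]^K$. By (7) and (9),
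$$\mathrm P(N_J(t_v)<t_v/2)\le24\eta q/c'\le cq/8 .$$
If $N_J(t_v)\ge t_v/2$, some arm of $J$ has at least $s/(2K)$ pulls and is big. This proves the claim.

**Part (a).** For $u=0,\dots,m-1$ we construct an instance, a set $J_u$ of optimal arms, and a substantial event determined by time $t_u$. On this event, at time $t_u$, at least $u+1$ arms outside $J_u$ and one arm in $J_u$ are big. The first switch gives the case $u=0$.

Given the construction for some $u\le m-2$, remove overflow at $u$. Every big arm then belongs to the set $H$ of the $m$ most pulled arms, with ties broken by index. Pass to a substantial subevent on which $H$ is a fixed set, and let $J_{u+1}=J_u\setminus H$. This removes at most $m-u-1$ arms, so $|J_{u+1}|\ge K-1-\binom m2\ge1$. At least $u+2$ big arms lie outside $J_{u+1}$.

On the subevent, $N_{J_{u+1}}(t_u)\le W_m(N(t_u))$. So (6) and (9) give (10) with $v=u+1$, and the promotion step completes the construction for $u+1$.

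At $u=m-1$ we have a substantial event on which $m+1$ arms are big. This contradicts the bound on overflow.

**Part (b).** A *configuration of size $j$* consists of:

- an instance and a set $J$ of $j\ge1$ optimal arms;
- an index $u$ with $u+h_j\le d-1$;
- a substantial event, determined by time $t_u$, on which all arms outside $J$ and at least one arm in $J$ have more than $n_{u+h_j}$ pulls at time $t_u$.

Since $h_m=d-1$, the first switch gives a configuration of size $m$. We show that every configuration yields one of smaller size, which is impossible.

Order the pull counts in $J$ at time $t_u$ as $N_{(1)}\le\dots\le N_{(j)}$. Let $i\in\{0,\dots,j-1\}$ be the smallest index with $N_{(i+1)}>n_{u+h_{i+1}}$. The case $i=0$ implies overflow, and we remove it. Pass to a substantial subevent on which the set $J'$ of the $i$ least pulled arms of $J$ is fixed.

Let $v=u+h_i+1$, so that $v+h_i=u+h_{i+1}\le u+h_j$. Every arm outside $J'$ has more than $n_{v+h_i}$ pulls. By minimality of $i$, every arm in $J'$ has at most $n_{v-1}$ pulls, which gives (10). The promotion step now yields a configuration with set $J'$ and index $v$. Its size is $i<j$. ∎

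### B.5 Lower bound in Theorem 6(b)

Let $\circ$ denote the coordinatewise product. For $y$ in the probability simplex, define
$$V(\mu)=\max_yf(y\circ\mu),\qquad\mathrm{loss}_\mu(y)=V(\mu)-f(y\circ\mu).$$
The function $f$ is Lipschitz, and $\mathrm E|S_i(t)-\mu_iN_i(t)|\le\sqrt t$ under every policy. So, with $y_t=N(t)/t$,
$$\mathrm{Reg}_t(\pi,\nu)=t\,\mathrm E\,\mathrm{loss}_\mu(y_t)+O(\sqrt t).\tag{11}$$

Let $\mu>0$. If $f(y\circ\mu)=\beta>0$, then $a=y\circ\mu/\beta$ lies in $A$ and $\langle a,1/\mu\rangle=1/\beta$. Conversely, for $a\in A$, the allocation proportional to $a/\mu$ has value at least $1/\langle a,1/\mu\rangle$. Hence
$$1/V(\mu)=\min_{a\in P}\langle a,1/\mu\rangle.\tag{12}$$

Let $[z,z']$ be an edge containing a point $z^\circ\notin A$. Choose $p$ such that $\langle p,\cdot\rangle$ is minimized over $P$ exactly on this edge. The edge is bounded, so $p>0$. Scale $p$ so that $\mu=1/p\in(0,1/2]^K$. Choose $w$ with $\langle w,z\rangle<0=\langle w,z^\circ\rangle<\langle w,z'\rangle$, and let $\chi(y)=\langle w,y\circ\mu\rangle$.

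If $y$ is optimal for $\mu$, then $y\circ\mu/V(\mu)\in A\cap[z,z']$, so $\chi(y)\ne0$. By compactness there is $\epsilon>0$ such that $\mathrm{loss}_\mu(y)\ge2\epsilon$ whenever $|\chi(y)|\le\epsilon$.

Use Bernoulli rewards and suppose that $\mathrm{Reg}_u\le\eta u/L(u)$ for large $u$. Let $s$ be large and $t=\lceil e^{s^2}\rceil$. After possibly negating $w$ and exchanging $z$ and $z'$, we have $\mathrm P_\mu(\chi(y_s)\le0)\ge1/2$. Let $\mu'=1/(p-w/s)$. By Pinsker's inequality, the same event has probability at least $1/2-o(1)$ under $\mu'$. Two bounds hold under $\mu'$.

- If $|\chi(y)|\le\epsilon$, then $\mathrm{loss}_{\mu'}(y)\ge\epsilon$.
- If $\chi(y)<-\epsilon$, then $\mathrm{loss}_{\mu'}(y)\ge c/s$. Indeed, $\langle w,y\circ\mu'\rangle\le0$. So if $\beta=f(y\circ\mu')>0$ and $a=y\circ\mu'/\beta$, then $1/\beta=\langle p-w/s,a\rangle\ge1/V(\mu)$. Meanwhile, (12) evaluated at $z'$ gives $V(\mu')\ge V(\mu)+c/s$.

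By (11), $\mathrm P_{\mu'}(\chi(y_t)\le\epsilon)=O(s/L(t))=o(1)$. So with probability at least $1/2-o(1)$, the sequence $\chi(y_u)$ crosses $[0,\epsilon]$ between times $s$ and $t$. Its step at time $u$ is $O(1/u)$, so a crossing forces $\sum_{u=s}^t\mathrm{loss}_{\mu'}(y_u)/u\ge c\epsilon^2$. By (11) and (5), the expectation of this sum is at most $\eta+o(1)$. Hence $\eta\ge c\epsilon^2/2$. ∎

## Appendix C. Proofs of upper bounds

In analyzing ETR, we draw the samples for each Explore phase in advance. Then $I_j$ is defined even if the phase is unfinished, and the $I_j$ are independent given $U$.

### C.1 Proof of Theorem 3

**Part (a).** By (5), $\Lambda(x)\le3+\log\log\log x$ for large $x$. Using (5) again, for large $x$,
$$\Phi(x)-\Phi(\log^{12}x)\ge\Big(1-\frac{12}{\log\log\log x}\Big)\Big(1+\frac1{2\sqrt{\Lambda(x)}}\Big)\ge1 .$$
Hence $s_j\ge\log^{12}s_{j+1}$ for large $j$. Also $\Phi(T)-\Phi(\sqrt T)\to0$, so for large $T$ at most one review falls in $(\sqrt T,T]$.

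Condition on $U$. Every interval $(s_j,s_{j+1}]$ that meets $(\sqrt T,T]$ has $s_j\ge\log^{12}\sqrt T$, so $\mathrm E\Delta_{I_j}=O(\log^{-3}T)$. Its Explore phase has length $O(\sqrt T)$. The first term of (1) is therefore $O(T/\log^3T)$, which is $o(T/L(T))$ by (4).

For the second term we use $g(S(T))\le g(N(T))$. If no review falls in $(\sqrt T,T]$, then $g(N(T))=O(\sqrt T)$. If $s_j$ falls there, then $N(T)$ is within $O(\sqrt T)$ of $s_je_{I_{j-1}}+(T-s_j)e_{I_j}$, so
$$g(N(T))\le\mathbf 1\{I_{j-1}\ne I_j\}\,T\phi(s_j/T)+O(\sqrt T).$$

Under the Uniform rule, $\mu_i\ge\mu_k$ implies $\mathrm P(I=i)\ge\mathrm P(I=k)$. This follows by exchanging the two means and coupling the Bernoulli draws monotonically. The laws of $I_{j-1}$ and $I_j$ are thus ordered in the same way, and Chebyshev's sum inequality gives $\mathrm P(I_{j-1}=I_j\mid U)\ge1/K$.

The review times have intensity $\Phi'(u)=(1+o(1))/(uL(u))$. Averaging over $U$,
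$$\mathrm Eg(N(T))\le O(\sqrt T)+(1+o(1))\Big(1-\frac1K\Big)\frac T{L(T)}\int_{T^{-1/2}}^1\frac{\phi(y)}y\,\frac{L(T)}{L(yT)}\,dy .$$
By (4), $1\le L(T)/L(yT)\le y^{-4/\log T}\le e^2$ on this range. The integral tends to $c_f$ by dominated convergence.

**Part (b).** Scale $R$ so that $\kappa(R)=1$. Taking $s=t=1$ shows that $R(1)\ge1$. Put $R(0)=0$ and $\Psi(t)=\sum_{u=1}^t(R(u)-R(u-1))/u$. Summation by parts gives
$$Q(s,t)=R(s)/s+\Psi(t)-\Psi(s).$$

Make the integer $u\ge0$ a review time if $R(u)\ge u/2$, or if $(2\Psi(u-1),2\Psi(u)]$ contains a point of $U+\mathbb Z$. In particular, $0$ is a review time. After a review at $u$, use MOSS$(\lceil R(u+1)\rceil)$.

Fix $t$, and let $\sigma$ be the last review time not exceeding $t$. Treating the two kinds of review separately,
$$\mathrm E\sigma\le2R(t)+\sum_{u=1}^tu\cdot2(\Psi(u)-\Psi(u-1))=4R(t).$$
If $\sigma=t$, the regret given $U$ is at most $\sigma$.

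Otherwise let $s=\sigma+1$. There is no review in $[s,t]$, so $R(s)/s<1/2$ and $\Psi(t)-\Psi(s)<1/2$. Thus $Q(s,t)<1$, and $\kappa(R)=1$ forces $t\sqrt{K/R(s)}\le R(t)$. Counting only the current Commit phase and using (2), the regret given $U$ is at most
$$\sigma+\lceil R(s)\rceil+40t\sqrt{K/R(s)}\le\sigma+42R(t).$$
Averaging over $U$ gives $46R(t)$. ∎

### C.2 Proof of Corollary 1

(a) Let $R(t)=t/L(t/K)$, $x=s/K$ and $y=t/K$. Let $x_0$ be a large universal constant.

- If $x\le x_0$, then $Q(s,t)\ge R(s)/s\ge1/L(x_0)$.
- If $x>x_0$ and $\log y>x^{1/6}$, then $Q(s,t)\ge\frac12(\Lambda(y)-\Lambda(x))\ge\frac14$ by (5).
- Otherwise $L(x)\le L(y)\le x^{1/3}$ by (4), so $R(s)R(t)^2/(Kt^2)=x/(L(x)L(y)^2)\ge1$.

So $\kappa(R)$ is bounded below, and Theorem 3(b) applies.

(b) Regret is nondecreasing in $t$ by (1), so the relevant target is $R(t)=K^{1/3}\max(t,T_0)^{2/3}$ for $t\le T_1$. For this target, $Q(s,t)=\Theta(R(s)/s)$, and the second term of $\kappa$ is smallest at $t=T_1$. Hence
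$$\kappa(R)=\Theta\Big(\min_{T_0\le s\le T_1}\max\{(K/s)^{1/3},(s/T_1)^{2/9}\}\Big)=\Theta\big(\max\{(T_0/T_1)^{2/9},(K/T_1)^{2/15}\}\big).$$
Now apply Theorems 2 and 3(b). ∎

### C.3 Proof of Theorem 5(a)

Let $x=T/K$. If $x\le\exp(\rho^m)$, the bound $\mathrm{Reg}_T\le T$ suffices. Otherwise $x_j<x\le x_{j+1}$ for some $j\ge m-1$.

The Commit phases $j-m+1,\dots,j$ use at most $m$ arms, so all their rewards count toward the objective. By (3), $x_{j-m+1}=x_j^\alpha$ and $x_l^{-\alpha/2}=x_{l+1}^{\alpha-1}$. Given $U$, the regret therefore consists of the following parts.

- The periods before $s_{j-m+1}$ cost at most $Kx_j^\alpha$.
- The $m$ Explore phases cost at most $2mKx_j^\alpha$.
- By (2), each completed Commit phase $l$ costs at most $40Kx_{l+1}^\alpha\le40Kx_j^\alpha$.
- The current Commit phase costs at most $40Kx\,x_{j+1}^{\alpha-1}$.

The total is at most
$$42mKx^\alpha\big[(x_j/x)^\alpha+(x/x_{j+1})^{1-\alpha}\big].$$

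The variable $Z=\log_\rho\log x-j-U$ is uniform on $(0,1]$. We have
$$\log(x/x_j)=(1-\rho^{-Z})\log x\ge Z(1-1/\rho)\log x,$$
$$\log(x_{j+1}/x)=(\rho^{1-Z}-1)\log x\ge(1-Z)\log\rho\,\log x .$$
So each term in the bracket has expectation at most $C_m/\log x$. ∎

### C.4 Proof of Theorem 5(b)

Write $\alpha=\alpha_d$. Round $u$ ends at a time in $[n_{u+d},Kn_{u+d}]$. If period $T$ lies in round $u$, then $n_{u+d-1}<T\le Kn_{u+d}$. For large $T$, at most two integers $u$ satisfy these inequalities.

**A good event.** By Hoeffding's inequality, with probability $1-O(1/T)$ we have $|\hat\mu_{i,p}-\mu_i|\le\delta_p$ for all $i$ and all $p$ within $d$ of either integer. We work on this event and let $u$ be the round containing $T$.

There is no reset in rounds $u-d+1,\dots,u$. So the last reset occurred in a round $u_0\le u-d$, and all levels requested before it are below $u$. For $u_0\le p\le u$, the absence of later resets gives
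$$|\hat\mu_{i,p}-\mu_i|\le2\sum_{l=p}^{u-1}\delta_l+\delta_u\le4\delta_p .$$
The bound $4\delta_p$ also holds for $u<p\le u+d$. In any round $v\in[u_0,u]$, a refuted arm thus has $\Delta_i>8\delta_v$, and an unrefuted arm has $\Delta_i\le24\delta_v$. The next two claims concern these rounds.

**Claim 1: no optimal arm is discarded.** An unrefuted arm $i$ that is discarded in round $v$ was knocked out of the latest contest at some level $p\ge v$. The leader $a$ won that contest and is now refuted. Hence $\mu_i\le\mu_a+8\delta_p<\mu^*$.

**Claim 2: at the end of each round $v$, some arm has $\ell_i=v$.** Before the first contest, any arm other than the leader will do.

A discarded arm is afterwards pulled only in Step 1. Let $F$ be the smallest level that a discarded arm had at the end of the round in which it was discarded. The claim holds from round $F$ on. We show by induction that a contest on $J$ in round $v$ satisfies
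$$F\le v+h_{|J|}.\tag{13}$$
This is immediate if an arm that began the round with $\ell_i<v$ is discarded. Suppose no such arm is discarded.

At the first contest only the leader is discarded. Then $|J|=m$ and $F=v-1+d=v+h_m$.

Now suppose the previous contest took place in round $w$ among $j$ arms. By Claim 1 we have $j\ge2$, since its winner has been refuted. Its losers reached the levels $w+h_1,\dots,w+h_{j-1}$. The new set $J$ consists of the $i\ge1$ losers with $w+h_l<v$. We have $F\le w+h_{i+1}$: if $i<j-1$, the next loser is being discarded, and if $i=j-1$, this is the induction hypothesis. Since $w+h_{i+1}=(w+h_i+1)+h_i\le v+h_i$, (13) follows.

If $|J|=1$, (13) gives $F\le v$. If $|J|\ge2$, the first loser has level $v$ and is pulled only in Step 1 until the next contest. This proves Claim 2.

**The regret.** By Claim 2, some arm has at most $n_u$ pulls at time $T$. Since $K=m+1$, we get $g(S(T))\le n_u$. The first $n_u$ pulls of all arms contribute at most $Kn_u$ to the first term of (1). By (3), $n_u=O(n_{u+d-1}^\alpha)=O(T^\alpha)$.

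Every other pull occurs in a round $v\in(u-d,u]$, on an arm that is unrefuted in that round. There are at most $\min(T,Kn_{v+d})$ such pulls in round $v$. By (3), $\rho^d(1-\alpha)=1/2$, so each costs at most $24\delta_v=O(n_{v+d}^{\alpha-1}\sqrt{\log T})$. Each of these $d$ rounds therefore contributes $O(T^\alpha\sqrt{\log T})$. ∎

### C.5 Upper bounds in Theorem 6

**Part (b).** Use the review times and sample sizes of Theorem 3(a). In each Commit phase, pull the arms in proportions that are optimal for the estimated means. Let $s_j$ be the last review before $T$. By (11) and the Lipschitz property of $f$, the regret given $U$ is $O(s_j+Ts_j^{-1/4}+\sqrt T)$. As in Section C.1, $s_j\ge\log^{12}T$, and
$$\mathrm Es_j\le\sqrt T+\int_{\sqrt T}^Tu\,\Phi'(u)\,du=O(T/L(T)).$$

**Part (a).** For a vertex $z$ of $P$ and $\mu>0$, let $V_z(\mu)=1/\langle z,1/\mu\rangle$. Its $i$-th partial derivative is zero if $z_i=0$ and lies in $[0,1/z_i]$ otherwise. So $V_z$ is Lipschitz and extends to $\mu\ge0$. By (12), $V=\max_zV_z$.

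To *play $z$* with an estimate $\hat\mu>0$ means to pull the arms in the proportions $V_z(\hat\mu)z/\hat\mu$. The expected reward vector per period is then $V_z(\mu)z+O(\|\hat\mu-\mu\|)$.

Let $M$ be the number of vertices and let $t_k=2^{2^k}$. Divide time into legs $(t_k,t_{k+1}]$, starting from a large $k$ and an arbitrary vertex, and group the legs into blocks of $M$. At the start $t_k$ of a block, pull each arm $\sqrt{t_k}$ times. Let $\hat\mu$ be the resulting averages, rounded up to $1/t_k$ if smaller.

By the simplex method, there is a path of at most $M-1$ bounded edges from the current vertex to a maximizer of $V_z(\hat\mu)$, along which $V_z(\hat\mu)$ increases. Play the vertices of this path for one leg each, staying at the last one until the block ends.

Let $T$ lie in leg $k$, and let $z,z'$ be the vertices of legs $k-1$ and $k$. They are equal or adjacent, and all but $O(\sqrt T)$ periods are spent playing them. Under its own block's estimate, each is at least as good as the maximizer for the preceding block's estimate.

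All the estimates involved were formed no earlier than $t_{k-2M}\ge T^{2^{-2M-1}}$. Their expected errors are therefore $O(T^{-\epsilon})$, with $\epsilon=2^{-2M-3}$. The same bound follows for the expectations of $V(\mu)-V_z(\mu)$ and $V(\mu)-V_{z'}(\mu)$.

Consequently $S(T)$ is within $O(T^{1-\epsilon})$, in expectation, of $TV(\mu)a$ for some $a\in[z,z']$. Since $[z,z']\subseteq A$, we have $f(TV(\mu)a)\ge TV(\mu)$. The benchmark is $TV(\mu)+O(\sqrt T)$, so the regret is $O(T^{1-\epsilon})$. ∎
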